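\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\rr}{rr}

\title{Scalable Operators: Deep Is Better Than Shallow\\ Unless the Block Is Solvable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalable, shift-invariant operator applies one block $H$ at every node of a binary tree with $d$ leaves. Networks with $\log d$ layers approximate such an operator efficiently. We determine when a bounded number of layers can do the same, for analytic blocks and the usual smooth activations. Here efficient means that the number of units and the logarithm of the largest weight are polynomial in $d$ and $\log(1/\epsilon)$. For scalar blocks the answer is complete. Three hidden layers suffice if $H$ ignores an argument or is, after a change of variable, affine or a monomial. For every other block no fixed number of layers suffices. For blocks with several channels, near a fixed point where both partial Jacobians are invertible, bounded depth suffices exactly when the block is \emph{solvable}, in a sense that extends solvability of Lie groups. The lower bounds are unconditional. They apply in particular to every tree-shaped $\tanh$ convolutional network with one shared pair of invertible filters.
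\end{abstract}

\section{Introduction}

A theory of depth should show that some functions need deep networks, and it should say which functions these are. Many examples now settle the first point. Much less is known about the second. \citet{MLP} proposed that the relevant property is compositionality, and singled out the \emph{scalable, shift-invariant operators}, in which the same two-input block is repeated at every position and scale. Their estimates concern worst cases over smoothness classes, and they left open what can be said about an individual function for neural networks. Compositionality alone cannot be the criterion, since the average of $d$ numbers is a scalable operator.

This paper gives a criterion for individual operators. It compares the deep network with networks of \emph{any} fixed depth. The argument has three parts.

\begin{itemize}
\item Some blocks become affine after a change of coordinates, or can be built from affine pieces in a triangular way. Their operators can be flattened to a bounded number of layers.

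\item A few copies of a block can sometimes multiply two small signals. If so, the Taylor expansion of the operator contains an iterated matrix product. We show that no small network of bounded depth approximates such a function well, even with exponentially large weights.

\item These two cases are exhaustive, for all scalar analytic blocks and for all regular blocks with several channels. This is the main step. A block that cannot multiply preserves a flat geometric structure, and that structure supplies the change of coordinates.
\end{itemize}

\section{Previous work}

\citet{BL} conjectured that most compact deep architectures have no compact shallow equivalent. Separations for specially constructed functions were proved by \citet{ES} for one hidden layer, by \citet{Tel} for growing depth, and by \citet{Saf} for all adjacent depths of ReLU networks. For smooth activations, \citet{RWL} separate constant from logarithmic depth at constant accuracy, provided the spectral norms of the layers are at most a small power of $d$. For sigmoid networks with arbitrary polynomial weights on Boolean inputs, the gate lower bound of \citet{LRWW} at depth three is about $d^{3/2}$. \citet{VS} explain why strong lower bounds at low accuracy run into open problems on threshold circuits.

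Some results cover large families of networks. \citet{CSS} show that almost all convolutional arithmetic circuits are hard for their one-hidden-layer counterparts. \citet{Fef} shows that a generic $\tanh$ network is determined by the function it computes exactly. Neither result concerns approximation at an arbitrary fixed depth.

The model for our theorems is the theory of computation over finite algebras. Products in a solvable finite group have constant-depth circuits with modular gates, whereas products in any other finite group are complete for $\mathrm{NC}^1$ \citep{Bar,BT}. See \citet{BC} for an algebraic version, \citet{Moo} and \citet{KK} for nonassociative operations, and \citet{Liu} and \citet{Heo} for the role of solvability in sequence models. In the finite setting, hardness for constant-depth threshold circuits rests on the conjecture $\mathrm{TC}^0\ne\mathrm{NC}^1$. We know of no earlier classification, conditional or not, for analytic blocks.

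Several tools are borrowed. The hard polynomial and the rank argument of Section~\ref{sec:rank} are those of \citet{LST}; we repeat their argument in the form we need. Taylor coefficients were used for lower bounds on one hidden layer by \citet{RT}. The upper bounds use the finite differences of \citet{Mha} and Ben-Or's interpolation trick. Condition~\eqref{eq:test} is the separability condition of \citet{Leo}; see also \citet{Far}. The alternative between sums and products recalls the theorem of \citet{ER}. The derived series of Section~\ref{sec:multi} is an infinitesimal version of the one in commutator theory \citep{FM}, and the connection used there is modelled on that of \citet{Che}.

\section{Scalable operators and networks}

Let $I=[-1,1]$. We write $|\cdot|$ for the maximum norm and $\log$ for the logarithm to base $2$. A function is analytic on a compact set if it is real analytic in a neighborhood of that set. A \emph{block} with $c$ channels is an analytic map $H:I^c\times I^c\to I^c$. Its Jacobians with respect to the two arguments are $H_1$ and $H_2$. It generates the operators
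\[
K_0(x)=x,\qquad K_{\ell+1}(x,y)=H\bigl(K_\ell(x),K_\ell(y)\bigr).
\]
Thus $K_\ell$ has $d=2^\ell$ arguments $x_w\in I^c$, one for each leaf $w$. The block is holomorphic and Lipschitz in a complex neighborhood of its domain. Hence
\begin{equation}\label{eq:holo}
K_\ell\text{ is holomorphic and bounded by a constant within distance }d^{-O(1)}\text{ of its real domain.}
\end{equation}

We fix an activation $\sigma:\R\to\R$ that is not affine and that extends holomorphically, with $|\sigma(z)|\le C(1+|z|)$, to a region
\[
\Sigma=\{z\in\mathbb C:\ |\operatorname{Im}z|<\theta(1+|\operatorname{Re}z|)\},\qquad 0<\theta\le1 .
\]
The logistic function, $\tanh$, softplus, GELU, SiLU and the Gaussian all qualify. The ReLU is excluded because at fixed depth it needs a power of $1/\epsilon$ units even for $x^2$ \citep{Yar}.

In a \emph{network}, each unit applies $\sigma$ to an affine function of the inputs and of the units in earlier layers. The outputs are affine functions of the inputs and units. No locality or weight sharing is imposed. The \emph{cost} of a network is the least integer $s\ge2$ such that it has at most $s$ units and all its weights and biases lie in $[-2^s,2^s]$. Errors are measured in the uniform norm.

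\begin{definition}
The operators $K_\ell$ \emph{collapse to $L$ layers} on given domains if, for all $\ell\ge1$ and $0<\epsilon<1$, some network with at most $L$ hidden layers and cost $(d+\log(1/\epsilon))^{O(1)}$ approximates $K_\ell$ within $\epsilon$.
\end{definition}

With $\ell$ hidden layers this cost is always attainable. Applying Lemma~\ref{lem:shallow}(b) below at every node, with accuracy $\epsilon d^{-O(1)}$, gives cost $d\log^{O(1)}(2d/\epsilon)$. So deep networks have a superpolynomial advantage over every fixed depth exactly when there is no collapse.

\section{Main results}

Throughout, $L\ge 1$ is the number of hidden layers of the approximating network and $\gamma=2^{-L-2}$.

\subsection{Blocks with one channel}

\begin{definition}
A block $H:I^2\to I$ with range $J$ is \emph{elementary} if it depends on at most one of its arguments, or if there is an analytic $\phi:J\to\R$ with nonvanishing derivative such that on $J^2$
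\[
\phi(H(x,y))=\alpha\phi(x)+\beta\phi(y)+\lambda
\qquad\text{or}\qquad
\phi(H(x,y))=\lambda\,\phi(x)^\alpha\phi(y)^\beta .
\]
Here $\alpha,\beta,\lambda$ are real, and in the second case $\alpha,\beta$ are positive integers.
\end{definition}

\begin{theorem}\label{thm:scalar}
Let $H:I^2\to I$ be analytic.

{\rm (a)} If $H$ is elementary, its operators collapse to three layers on $I^d$.

{\rm (b)} Otherwise they do not collapse to any number of layers. More precisely, there is $C=C(H)$ such that, for every $L$ and all large $d$, every network with $L$ hidden layers that approximates $K_\ell$ on $I^d$ within $2^{-d^C}$ has cost at least $d^{(\log d)^\gamma}$.
\end{theorem}

The proof also gives a test involving only four inputs. Put $T=K_2$ and write its partial derivatives as subscripts. Then $H$ is elementary if and only if
\begin{equation}\label{eq:test}
\Theta_{ijn}:=T_jT_{in}-T_iT_{jn}\equiv0\qquad\text{for all distinct }i,j,n\in\{1,2,3,4\}.
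\end{equation}
The condition says that $T_i/T_j$ depends only on $x_i$ and $x_j$. Elementary blocks satisfy it on $J^4$ by inspection, and hence everywhere. The converse is Lemma~\ref{lem:elementary}. For example, the operators of $(x+y+xy-1)/2$ collapse, with $\phi(x)=1+x$, and those of $(x+y+xy)/3$ do not.

\subsection{Blocks with several channels}

A point $o\in(-1,1)^c$ is a \emph{regular fixed point} if $H(o,o)=o$ and both $H_1(o,o)$ and $H_2(o,o)$ are invertible. Unless stated otherwise, $H$ need only be defined near $(o,o)$ in this subsection.

\begin{definition}
The block is \emph{solvable} at $o$ if there are analytic coordinates centered at $o$, split into groups $x=(x^1,\dots,x^r)$, in which
\begin{equation}\label{eq:solv}
H^i(x,y)=A_i\,x^i+B_i\,y^i+C_i\qquad(1\le i\le r).
\end{equation}
The matrices $A_i,B_i$ and the vector $C_i$ are analytic functions of the earlier groups $x^{<i},y^{<i}$ only. The same coordinates are used for both arguments and for the value.
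\end{definition}

Let $\Omega_\ell$ be the set of inputs with $|x_w-o|\le d^{-a}$ for all $w$. The exponent $a$ is any fixed, sufficiently large number. For such $a$ the values at all nodes stay in a prescribed small neighborhood of $o$, and \eqref{eq:holo} holds on $\Omega_\ell$.

\begin{theorem}\label{thm:multi}
Let $o$ be a regular fixed point of $H$.

{\rm (a)} If $H$ is solvable at $o$, its operators collapse to $2r\le2c$ layers on $\Omega_\ell$. If moreover $H:I^c\times I^c\to I^c$ has Lipschitz constant less than $1$, they do so on all of $I^{cd}$.

{\rm (b)} Otherwise they do not collapse to any number of layers. More precisely, for every $L$ there is $b_0$ such that, whenever $b_0\le b\le\log d$, every network with $L$ hidden layers that approximates $K_\ell$ on $\Omega_\ell$ within $d^{-b}$ has cost at least $d^{\,b^\gamma}$.
\end{theorem}

The lower bound holds a fortiori on every larger domain. Taking $b$ constant shows that any prescribed polynomial cost is exceeded at some inverse polynomial accuracy. Taking $b=\log d$ rules out collapse. The Lipschitz condition in (a) is automatic under the normalization of the constituent functions used by \citet{MLP}.

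\begin{corollary}\label{cor}
{\rm (a)} Let $H(x,y)=\tanh(Ax+By+\beta)$, with invertible $c\times c$ matrices $A,B$ and any $\beta\in\R^c$. Then $K_\ell$ is a $\tanh$ network with $c(d-1)$ units, and it obeys the lower bound of Theorem~\ref{thm:multi}(b) on $I^{cd}$.

{\rm (b)} The product of $d$ elements of a Lie group, in a chart at the identity, collapses on $\Omega_\ell$ if and only if the Lie algebra is solvable.
\end{corollary}

\begin{proof}
(a) Brouwer's theorem gives a fixed point $o$, which is interior and regular. Suppose that $H$ is solvable there, and let $\phi=x^1$ be the first group of coordinates. Then $\phi(H(x,y))=A_1\phi(x)+B_1\phi(y)$ with constant invertible $A_1,B_1$. Differentiating once in $x$ and once in $y$ shows that $\phi\circ\tanh$ is affine near $Ao+Bo+\beta$. The same identity then shows that $\phi$ is affine. So a nontrivial combination $\sum_j\lambda_j\tanh z_j$ is affine on an open set, which is false.

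(b) Given an abelian normal local subgroup and a local section $\iota$ of the quotient, write elements as $\exp(n)\iota(g)$. The $n$-coordinate of a product is then $n+\operatorname{Ad}_{\iota(g)}n'+C(g,g')$. Induction gives \eqref{eq:solv} for solvable groups. Conversely, under \eqref{eq:solv} the sets $\{x^{\le i}=0\}$ are normal local subgroups. On each successive quotient the product is affine and has $0$ as its identity, so it is addition.
\end{proof}

\subsection{Upper bounds}

\begin{lemma}\label{lem:shallow}
Let $M\ge2$ and $0<\delta<1$. One hidden layer approximates each of the following within $\delta$.

{\rm (a)} A monomial $x^\mu$ on $\{|x|\le M\}$, at cost polynomial in $\prod_i(\mu_i+1)$ and $\log(M/\delta)$.

{\rm (b)} A real function on a fixed box that is holomorphic and bounded by $M$ in a fixed complex neighborhood of the box, at cost polynomial in $\log(M/\delta)$.

{\rm (c)} The exponential on $[-M,M]$, at cost polynomial in $M$ and $\log(1/\delta)$.
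\end{lemma}

\begin{proof}
Cauchy's estimate on discs of radius $\theta(1+|t|)/3$ gives $|\sigma^{(n)}(t)|\le C^nn!\,(1+|t|)^{1-n}$ for $n\ge1$. For $n\ge3$, Kolmogorov's inequality on $\R$ gives
\[
0<\|\sigma''\|_\infty\le2\|\sigma'\|_\infty^{1-1/(n-1)}\|\sigma^{(n)}\|_\infty^{1/(n-1)}.
\]
After enlarging $C$, we therefore find for each $n\ge1$ a point $t_n$ with $|\sigma^{(n)}(t_n)|\ge C^{-n}$. The first estimate forces $|t_n|=O(n)$. For $|t|\le M$ and $\eta>0$,
\[
\sum_{j=0}^n(-1)^{n-j}\binom nj\sigma(t_n+j\eta t)=(\eta t)^n\sigma^{(n)}(t'),\qquad |t'-t_n|\le n\eta M.
\]
Dividing by $\eta^n\sigma^{(n)}(t_n)$, we obtain $t^n$ with error at most $\eta\, nM^{n+1}C^{2n+1}(n+1)!$. So $\log(1/\eta)$ can be taken polynomial in $n$ and $\log(M/\delta)$. Part (a) now follows from the identity
\[
n!\,x^\mu=\sum_{0\le\nu\le\mu}(-1)^{n-\sum_i\nu_i}\binom\mu\nu(\nu\cdot x)^n,\qquad n=\sum_i\mu_i .
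\]
For (b), truncate the Chebyshev series at degree $O(\log(M/\delta))$ in each variable. The resulting monomial coefficients are at most $(M/\delta)^{O(1)}$. For (c), truncate the Taylor series.
\end{proof}

In the next two proofs we write $K_\ell$ exactly as a composition of boundedly many steps, each covered by Lemma~\ref{lem:shallow}, with affine maps in between. Each step has Lipschitz constant $2^{d^{O(1)}}$ near its exact arguments. It is therefore enough to approximate each one within $\epsilon2^{-d^{O(1)}}$ on a slightly enlarged box.

\begin{proof}[Proof of Theorem~\ref{thm:scalar}(a)]
If $H$ depends on one argument, so does $K_\ell$. By \eqref{eq:holo}, its Chebyshev series can be truncated at degree $d^{O(1)}\log(2/\epsilon)$, and one layer suffices.

Otherwise put $y_i=\phi(H(x_{2i-1},x_{2i}))$, so that $|y_i|\le M$ for a constant $M$. In the affine case, $\phi(K_\ell)$ is affine in the $y_i$ with coefficients $d^{O(1)}$. One layer computes the $y_i$ and a second computes $\phi^{-1}$.

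In the monomial case, $\phi(K_\ell)=\lambda^{n_0}P(0)$, where $P(t)=\prod_{i\ge1}(t+y_i)^{n_i}$ and the $n_i$ are nonnegative integers of size $d^{O(1)}$. Put $t_j=M+1+j$ for $0\le j\le\deg P$. By interpolation, $P(0)$ is a fixed linear combination, with coefficients $2^{d^{O(1)}}$, of the values
\[
P(t_j)=\exp\sum_in_i\ln(t_j+y_i).
\]
The first layer computes the logarithms as functions of $(x_{2i-1},x_{2i})$, the second computes the exponentials, and the third computes $\phi^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(a)]
The first layer changes coordinates at the leaves. The first group at every node is then an affine function of this layer. Suppose that the groups before the $i$th are available at every node. One more layer computes $A_i,B_i,C_i$ at every node. Now expand \eqref{eq:solv} down the tree. Each coordinate of the $i$th group at a node becomes a sum of at most $2dc^\ell$ products of at most $\ell+1$ available numbers. Since $c^\ell$ and $2^\ell$ are polynomial in $d$, Lemma~\ref{lem:shallow}(a) computes all these sums in one further layer. A last layer restores the original coordinates. The total is $2r$.

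If $H$ is a contraction, there is a fixed $m$ such that all nodes of height at least $m$ have values in the coordinate patch. We then let the first layer compute the new coordinates of the nodes of height $m$, by Lemma~\ref{lem:shallow}(b). The same lemma handles $\ell<m$.
\end{proof}

\section{A general framework for lower bounds}

\subsection{Mixed derivatives of networks}\label{sec:rank}

Fix integers $k=2^\kappa\ge2$ and $h\ge4k^2$. Choose $\omega_1,\dots,\omega_k\in\{\lfloor h/\sqrt2\rfloor,-h\}$, one after another, so that all partial sums lie in $[-h,h]$. For a nonempty $S\subseteq[k]$ put $\omega_S=\sum_{i\in S}\omega_i$. If $S$ has $p$ positive and $q$ negative terms, then
\[
\Bigl|\frac p{\sqrt2}-q\Bigr|=\frac{|p^2-2q^2|}{\sqrt2\,p+2q}\ge\frac1{2|S|}.
\]
Therefore
\begin{equation}\label{eq:imb}
|\omega_S|\ge\frac h{2|S|}-|S|\ge\frac h{4|S|}.
\end{equation}

Take variables $\xi=(\xi^1,\dots,\xi^k)\in\R^N$, where the coordinates of $\xi^i$ are indexed by binary strings of length $|\omega_i|$. Thus $N\le k2^h$. An \emph{$S$-form} is a multilinear form in the groups $\xi^i$, $i\in S$. We arrange its coefficients in a matrix. The row index is the concatenation, in order, of the strings with $\omega_i>0$, and the column index is the concatenation of the others. The \emph{relative rank} $\rr$ is the rank of this matrix divided by the square root of its number of entries. It is subadditive, it is multiplicative on products of forms in disjoint groups, and it is at most $2^{-|\omega_S|/2}$.

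Let $W$ be the $[k]$-form whose coefficient is $1$ if one of the two indices is a prefix of the other, and $0$ otherwise. It has two useful properties.

\begin{enumerate}
\item[(W1)] Up to transposition, its matrix has nonzero $0/1$ rows with disjoint supports. So every matrix at operator distance less than $1$ from it has full rank, and hence relative rank at least $2^{-h/2}$.
\item[(W2)] It is an entry of a product of $k$ matrices of size $2^h\times2^h$, where each entry of the $i$th matrix is a sum, possibly empty, of distinct variables from $\xi^i$.
\end{enumerate}
To see (W2), read the strings in order and remember only the part by which one concatenation overhangs the other. This state has length $|\omega_1+\dots+\omega_i|\le h$. An entry of the $i$th matrix is the sum of the variables whose strings lead consistently from one state to the next. All final states are merged.

For a smooth $g$, let $\partial_Sg$ be the $S$-form whose coefficients are the partial derivatives of $g$, at a given point, with respect to one variable from each group in $S$. Put
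\[
t=\tfrac12k^{2^{-L}},
\]
and assume from now on that $t\ge1$.

\begin{lemma}\label{lem:rank}
If $g(\xi)$ is computed by a network with $L$ hidden layers and at most $s$ units, then at every point $\rr(\partial_{[k]}g)\le(sk^k)^L2^{-ht/8}$.
\end{lemma}

\begin{proof}
Let $k_0=2$ and $k_j=tk_{j-1}^2$, so that $k_L=(2t)^{2^L}/t\le k$. We claim that $\rr(\partial_Sg)\le(sk^k)^j2^{-ht/8}$ whenever $|S|\ge k_j$ and $g$ is affine in the inputs and the first $j$ layers. For $j=0$ the form vanishes. For a unit $\sigma(f)$ in one of the first $j$ layers, the chain rule gives
\[
\partial_S\sigma(f)=\sum_{\Pi}\sigma^{(|\Pi|)}(f)\prod_{B\in\Pi}\partial_Bf ,
\]
where $\Pi$ runs over the at most $k^k$ partitions of $S$. If some part has at least $k_{j-1}$ elements, the induction hypothesis bounds the relative rank of the term. Otherwise there are at least $|S|/k_{j-1}$ parts. By \eqref{eq:imb}, each factor has relative rank at most $2^{-h/(8k_{j-1})}$, so the term has relative rank at most $2^{-ht/8}$. Summing over partitions and units proves the claim.
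\end{proof}

\subsection{From values to derivatives}

A network with very large weights can be close to a function while its derivatives are far from those of the function. We show that there is nevertheless one point where the derivatives agree closely. Let $\Delta(\xi_0,\varrho)$ be the closed polydisc of radius $\varrho$ in $\mathbb C^N$. Its center will always be real.

\begin{lemma}\label{lem:markov}
Let $G$ be holomorphic on $\Delta(\xi_0,\varrho)$ with $|G|\le M$. Suppose that $|G|\le\mu$ on the real cube $Q$ of radius $\varrho/4$ about $\xi_0$, where $0<\mu\le M$. Put $n=\lceil\log(8M/\mu)\rceil$. Then $|G(z)-G(x)|\le\mu/2$ whenever $x\in Q$ and $|z-x|\le\varrho/(40Nn^2)$.
\end{lemma}

\begin{proof}
On $\Delta(\xi_0,\varrho/2)$, the homogeneous part of degree $j$ of the Taylor series is bounded by $M2^{-j}$. So the Taylor polynomial $P$ of degree $n$ is within $\mu/8$ of $G$ there, and $|P|\le9\mu/8$ on $Q$. By Markov's inequality, each differentiation multiplies the supremum on $Q$ by at most $4n^2/\varrho$. Expanding $P$ at $x$ gives $|P(z)-P(x)|\le\frac98\mu(e^{1/10}-1)\le\mu/4$.
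\end{proof}

\begin{proposition}\label{prop:transfer}
There is $C_0=C_0(\sigma,L)$ with the following property. Let $R\ge k2^h$. Let $F$ be holomorphic on $\Delta(0,1/R)$, with $|F|\le R$ and $\partial_{[k]}F(0)=W$. Let $\pi$ be an affine map from the real cube $|\xi|\le1/R$ into $I^{n}$, where $n\le R$. If a network $\mathcal N$ with $L$ hidden layers and cost $s\le R$ satisfies $|\mathcal N\circ\pi-F|\le R^{-C_0k^2}$ on that cube, then
\[
\log s\ge\frac{h(t-4)}{8L}-k\kappa .
\]
\end{proposition}

\begin{proof}
Implied constants depend only on $\sigma$ and $L$. By Cauchy's estimates for derivatives of order $k+1$, the coefficients of $\partial_{[k]}F-W$ are at most $R^{-k}/4$ on a polydisc about $0$ of radius $R^{-O(k)}$. On it we also have $|\pi|\le1$, since $\pi$ is real and affine. We shall pass to smaller polydiscs, losing a factor $R^{O(1)}$ in the radius per layer, on which the units are holomorphic in $\xi$ and bounded by $2^{O(R)}$.

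Suppose that this has been done for the earlier layers. Let $g_j$ be the arguments of the units of the next layer. They are holomorphic, real at real points, and bounded by $2^{O(R)}$. The function $G=\prod_j(g_j+\mathrm i)$ is bounded by $2^{O(R^2)}$, and $|G|\ge1$ at real points. Apply Lemma~\ref{lem:markov} with $\mu=\max_Q|G|$, attained at $\xi_1$. It shows that $G$ has no zero on a polydisc about $\xi_1$ that is smaller by a factor $R^{O(1)}$. There each function
\[
\ln\frac{g_j+\mathrm i}{g_j(\xi_1)+\mathrm i}
\]
is holomorphic, vanishes at $\xi_1$, and has real part at most $O(R)$. Shrink the radius by a further factor $O(R)$. The Borel--Carath\'eodory inequality, applied on complex lines through $\xi_1$, then bounds the modulus of this function by $\theta/8$. Thus
\[
|g_j-g_j(\xi_1)|\le\tfrac\theta4\bigl(1+|g_j(\xi_1)|\bigr).
\]
So $g_j$ takes values in $\Sigma$, and $\sigma(g_j)$ is holomorphic and bounded by $2^{O(R)}$.

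After $L$ layers, $E=\mathcal N\circ\pi-F$ is holomorphic and bounded by $2^{O(R)}$ on a polydisc of radius $R^{-O(k)}$ with center $\xi_*$. Apply Lemma~\ref{lem:markov} to $E$ with $\mu=R^{-C_0k^2}$. The degree in that lemma is $O(C_0R^2)$, so $|E|\le2\mu$ within distance $C_0^{-2}R^{-O(k)}$ of $\xi_*$. By Cauchy's estimates, the coefficients of $\partial_{[k]}E(\xi_*)$ are at most $2\mu C_0^{2k}R^{O(k^2)}$. This is below $R^{-k}/4$ if $C_0$ is large.

The matrices in question have at most $R^k$ entries. So $\partial_{[k]}(\mathcal N\circ\pi)(\xi_*)$ is at operator distance less than $1$ from $W$. Property (W1) and Lemma~\ref{lem:rank} give $2^{-h/2}\le(sk^k)^L2^{-ht/8}$.
\end{proof}

\subsection{Computing with small signals}

A \emph{label} is a pair $(z,\zeta)$ consisting of a point and a vector in $\R^c$. We think of $z$ as an operating point and of $\zeta$ as the direction that carries a small signal.

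\begin{definition}
An \emph{addition} with output $(z,\zeta)$ consists of two input labels $(p_1,u_1)$ and $(p_2,u_2)$ with
\[
H(p_1,p_2)=z,\qquad H_1(p_1,p_2)u_1=H_2(p_1,p_2)u_2=\zeta .
\]
A \emph{multiplication} of height $m$ with output $(z,\zeta)$ consists of $p,u,v\in(\R^c)^{2^m}$ such that $u_w=0$ or $v_w=0$ at each leaf $w$, and
\[
K_m(p)=z,\qquad DK_m(p)u=DK_m(p)v=0,\qquad D^2K_m(p)(u,v)=\zeta .
\]
Its input labels are $(p_w,u_w+v_w)$.
\end{definition}

Fix $m$, and let $b\le\ell$ be large. Let $k=2^\kappa$ be the power of two in $(b^{0.3}/2,b^{0.3}]$, and put $h=\lfloor\ell/\kappa\rfloor-m$. Divide the $\ell$ levels of the tree into \emph{stages}, starting from the leaves. One multiplication stage of $m$ levels is followed by $h$ addition stages of one level each. This pattern occurs $\kappa$ times, and any remaining levels are addition stages.

A \emph{labeling} assigns labels to the nodes on the boundaries of the stages, so that each subtree within a stage is an operation of the prescribed kind. We require some coordinate of the vector at the root to equal $1$. The labeling has \emph{size} at most $R_0\ge1$ if the leaf labels $(z_w,\zeta_w)$ satisfy $|\zeta_w|\le R_0$, and the cube of radius $1/R_0$ about $(z_w)_w$ lies in the domain of approximation.

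\begin{proposition}\label{prop:label}
There are $b_0$ and $C$, depending only on $H,m,\sigma,L$, such that the following holds for $b_0\le b\le\ell$. If there is a labeling of size at most $R_0$, then every network with $L$ hidden layers that approximates $K_\ell$ within $(R_0d^{\,b^\gamma})^{-Ck^2}$ has cost at least $d^{\,b^\gamma}$.
\end{proposition}

\begin{proof}
For large $b_0$ we have $h\ge\ell/(2\kappa)\ge4k^2$, $k\kappa\le\ell$ and $t\ge b^{1.2\gamma}/4\ge4$.

We assign a form to each labeled node, starting with $W$ at the root. In the extra addition stages at the top we split $g=g+0$, and all descendants of the second summand receive $0$. An entry of a product of $2^j$ consecutive matrices from (W2) is a sum of $2^h$ terms $g'g''$. Here $g'$ is an entry of the product of the first half of these matrices, and $g''$ is an entry of the product of the second half. The next $h$ addition stages split the sum into its terms. In the multiplication stage below them, the inputs with $v_w=0$ receive $g'$ and the others receive $g''$. After $\kappa$ rounds, each leaf has a linear form $g_w$ with coefficients in $\{0,1\}$. Put
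\[
\pi(\xi)_w=z_w+g_w(\xi)\zeta_w .
\]

Replace each $\xi^i$ by $e_i\xi^i$, expand in the scalars $e_i$, and work modulo $e_1^2,\dots,e_k^2$. Write $e_S=\prod_{i\in S}e_i$. We claim that a node with label $(z,\zeta)$ and $S$-form $g$ has the value $z+e_Sg\zeta$. This holds at the leaves. Since $e_S^2=0$, it is preserved by both kinds of stage:
\begin{align*}
H(p_1+e_Sg'u_1,\ p_2+e_Sg''u_2)&=z+e_S(g'+g'')\zeta,\\
K_m(p+e_{S'}g'u+e_{S''}g''v)&=z+e_{S'}e_{S''}g'g''\zeta .
\end{align*}
Hence one coordinate $F$ of $K_\ell\circ\pi$ satisfies $\partial_{[k]}F(0)=W$.

Suppose that the cost $s$ is less than $d^{\,b^\gamma}$. By \eqref{eq:holo}, Proposition~\ref{prop:transfer} applies with $R=(R_0d^{\,b^\gamma})^{O(1)}$. It gives
\[
\log s\ge\ell\Bigl(\frac{b^{1.2\gamma}/4-4}{16L\log b}-1\Bigr)>\ell\, b^\gamma
\]
for large $b_0$, a contradiction.
\end{proof}

\section{Which blocks can multiply}

\subsection{One channel}

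Assume that $H_1\not\equiv0$ and $H_2\not\equiv0$. A nonzero analytic function remains nonzero when nonconstant functions of disjoint sets of variables are substituted into it, because their joint range has interior. In particular, no first partial derivative of any $K_m$ vanishes identically.

\begin{lemma}\label{lem:elementary}
If \eqref{eq:test} holds, then $H$ is elementary.
\end{lemma}

\begin{proof}
Fix $x_3,x_4$ with $H_1(x_3,x_4)\ne0$, such that neither $H_1(\cdot,z_0)$ nor $H_2(\cdot,z_0)$ vanishes identically for $z_0=H(x_3,x_4)$. The function $f=H_1(\cdot,z_0)/H_2(\cdot,z_0)$ is meromorphic near $I$. By \eqref{eq:test}, $T_1/T_3$ does not depend on $x_2$, and $T_2/T_3$ does not depend on $x_1$. This means that
\[
f(H(x,y))H_1(x,y)=f_1(x),\qquad f(H(x,y))H_2(x,y)=f_2(y)
\]
for nonzero meromorphic $f_1,f_2$. Dividing the two identities and setting $y=z_0$ shows that $f_1$ is a constant multiple of $f$.

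Exchanging left and right gives a function $\tilde f$ such that $\tilde f(H)H_1$ depends only on $x$, and $\tilde f(H)H_2$ is a constant multiple of $\tilde f(y)$. Then $(\tilde f/f)(H(x,y))$ depends on neither variable, so $\tilde f/f$ is constant. We obtain
\begin{equation}\label{eq:form}
f(H)\,\dd H=\alpha f(x)\,\dd x+\beta f(y)\,\dd y,\qquad\alpha\beta\ne0,
\end{equation}
as an identity of meromorphic forms in a complex neighborhood of $I^2$.

Suppose that $x_0,y_0\in I$ are not poles of $f$, and let $z=H(x_0,y_0)$. Then $z$ is not a pole. Otherwise the left side of \eqref{eq:form} would have a pole on any complex line through $(x_0,y_0)$ along which $H$ is nonconstant. Nor is $z$ a zero. Otherwise $f(x)=f(y)=0$ on the complex curve $H=z$ near $(x_0,y_0)$, whereas these two equations have only isolated solutions. If $f$ has no pole in $I$, it therefore has no zero in $J$. Integrating \eqref{eq:form} then gives the affine case, with $\phi'=f$.

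Now suppose that $f$ has poles in $I$. If $x_0$ is one, then \eqref{eq:form} forces $H(x_0,y)$ to be a pole for every $y\in I$. So $H(x_0,\cdot)$ is constant. The same holds for $H(\cdot,y_0)$ if $y_0$ is a pole. Comparing at $(x_0,y_0)$, we see that all these constants are a single pole $z_*\in J$. By the previous paragraph, $f$ has no other pole and no zero in $J$.

Since $H(z_*,\cdot)=H(\cdot,z_*)=z_*$, the function $H-z_*$ vanishes to some order $e\ge2$ on a generic line through $(z_*,z_*)$. Let $n$ be the order of the pole of $f$ at $z_*$. On that line, the left side of \eqref{eq:form} has a pole of order $e(n-1)+1$, and the right side has a pole of order at most $n$. Hence $n=1$. Scale $f$ to have residue $1$ and put
\[
\phi(z)=(z-z_*)\exp\int_{z_*}^z\Bigl(f(x)-\frac1{x-z_*}\Bigr)\dd x .
\]
Then $\phi$ is analytic on $J$, and $\phi'=f\phi$ does not vanish there. Equation \eqref{eq:form} becomes $\dd\ln\phi(H)=\alpha\,\dd\ln\phi(x)+\beta\,\dd\ln\phi(y)$. Taking residues identifies $\alpha$ and $\beta$ with the orders of vanishing of $H-z_*$ along $x=z_*$ and $y=z_*$. They are thus positive integers, and integration gives the monomial case.
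\end{proof}

When \eqref{eq:test} fails, we must keep the operating points away from degeneracies at every level.

\begin{lemma}\label{lem:interval}
Let $G:I^n\to I$ and $\Phi:I^n\to\R$ be analytic, with $\Phi\,\partial_1G\not\equiv0$. There is $C\ge1$ with the following property. For each interval $U\subseteq I$ of length $\delta\le1/2$ there is an interval of length $\delta^C$, every point of which equals $G(p)$ for some $p\in U^n$ with $|\Phi(p)|\ge\delta^C$.
\end{lemma}

\begin{proof}
Put $\Psi=\Phi\,\partial_1G$. By compactness there is $\nu$ such that, at every point, some derivative of $\Psi$ of order at most $\nu$ exceeds a fixed positive constant in modulus. Taylor's formula and the equivalence of norms on polynomials of degree $\nu$ give $\max_{U^n}|\Psi|\gtrsim\delta^\nu$ for small $\delta$, and hence for all $\delta\le1/2$. Starting at a maximum point, move $p_1$ within $U$ by a small constant times $\delta^{\nu+1}$. On this segment $|\Psi|\gtrsim\delta^\nu$. Both factors of $\Psi$ are bounded, so each is $\gtrsim\delta^\nu$ in modulus. The image of the segment under $G$ thus has length $\gtrsim\delta^{2\nu+1}$. Since $\delta\le1/2$, the constants can be absorbed into the exponent.
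\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}(b)]
By Lemma~\ref{lem:elementary}, some $\Theta_{ijn}$ is not identically zero. For $p=(p',p'')\in I^4\times I^4$, define in the standard basis of $\R^8$
\[
u=T_j(p')\,\mathbf e_i-T_i(p')\,\mathbf e_j,\qquad v=\partial_5K_3(p)\,\mathbf e_n-\partial_nK_3(p)\,\mathbf e_5 .
\]
These vectors have disjoint supports and lie in the kernel of $DK_3(p)$. To first order, $u$ changes neither $T(p')$ nor $T(p'')$. Therefore
\[
\Phi(p):=D^2K_3(p)(u,v)=H_1\bigl(T(p'),T(p'')\bigr)\,\partial_5K_3(p)\,\Theta_{ijn}(p')\not\equiv0 .
\]

Take $m=3$ and $b=\ell$. Start with the interval $[-1/4,1/4]$ at the leaves and apply Lemma~\ref{lem:interval} once per stage, going upward. Use the pair $(H,H_1H_2)$ at addition stages and $(K_3,\Phi)$ at multiplication stages. All the lower bounds so obtained are at least $\eta=2^{-C^\ell}$.

Label the root $(z,1)$, with $z$ in the last interval, and go back down, choosing the points supplied by the lemma. Given an output vector $\zeta$, use the vectors $\zeta/H_1$ and $\zeta/H_2$ at an addition, and the pair $(\zeta u/\Phi,\ v)$ at a multiplication. Each stage multiplies $\max(1,|\zeta|)$ by at most $O(1/\eta)$. The labeling therefore has size at most $2^{d^{C_1}}$, where $C_1\ge1$ depends only on $H$. For large $d$, the accuracy $2^{-d^{C_1+1}}$ is enough for Proposition~\ref{prop:label} to apply.
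\end{proof}

\subsection{Several channels}\label{sec:multi}

Translate the regular fixed point to $0$. All maps in this subsection are analytic germs at the origin. Define $\iota$ and $\jmath$ by $H(x,\iota(x))=0$ and $H(0,\jmath(x))=x$, and put $P(x)=H_1(0,\jmath(x))$.

A \emph{distribution} is an analytic field of subspaces $\D_x\subseteq\R^c$ of constant dimension. It is \emph{invariant} if
\[
H_1(x,y)\D_x=\D_{H(x,y)}=H_2(x,y)\D_y .
\]
Given an invariant $\D$, we shall define the distribution $\D'$ of directions obtained by multiplying signals from $\D$.

Let $p,u,v\in(\R^c)^{2^m}$ be germs in an auxiliary parameter $q$, with $p(0)=0$ and $u_w,v_w\in\D_{p_w}$. Suppose that at each leaf one of $u_w,v_w$ is identically zero. We call
\[
(z,X,Y,Z)=\bigl(K_m(p),\ DK_m(p)u,\ DK_m(p)v,\ D^2K_m(p)(u,v)\bigr)
\]
a \emph{$\D$-jet} of height $m$. It is \emph{pure} if $X=Y=0$. A pure jet is thus a family of multiplications. Its entry $Z$ transforms as a tangent vector under changes of coordinates, because $X=Y=0$ and no leaf carries both signals.

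The height of a jet can be increased without changing the jet. Indeed, write each $p_w$ as $H(0,\jmath(p_w))$ and move $u_w,v_w$ to the right child by $H_2^{-1}$. No second-order term arises, since one of them is zero. Consequently any two jets $(x,X_1,Y_1,Z_1)$ and $(y,X_2,Y_2,Z_2)$ can be \emph{joined} under a new root. With $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$, the result is the jet
\begin{equation}\label{eq:join}
\bigl(H(x,y),\ DH\,X,\ DH\,Y,\ D^2H(X,Y)+H_1Z_1+H_2Z_2\bigr).
\end{equation}
In particular, joining a pure jet with a jet $(y,0,0,0)$, on either side, keeps it pure and multiplies $Z$ by $H_1$ or $H_2$.

Let $V$ be the span of the Taylor coefficients of $Z$, over all pure $\D$-jets with $z\equiv0$. Define
\[
\D'_x=H_1(x,\iota(x))^{-1}V .
\]

\begin{lemma}\label{lem:derived}
Every pure $\D$-jet has $Z\in\D'_z$. The distribution $\D'$ is invariant, $\D'_x=P(x)V$, and $\D'_0=V$.
\end{lemma}

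\begin{proof}
The first assertion follows by joining the jet with $(\iota(z),0,0,0)$. Now take a pure jet $(0,0,0,Z(q))$ and regard $x,y$ as additional parameters. Two successive joins give the pure jets
\[
(x,0,0,P(x)Z)\qquad\text{and}\qquad\bigl(H(x,y),0,0,H_1(x,y)P(x)Z\bigr).
\]
Finitely many $Z$ suffice to span $V$. So, near the origin, $P(x)V\subseteq\D'_x$ and $H_1(x,y)P(x)V\subseteq\D'_{H(x,y)}$. The dimensions agree, so both inclusions are equalities. The argument for $H_2$ is the same. Taking $x=0$ in the first jet gives $P(0)V\subseteq V$, and hence $\D'_0=V$.
\end{proof}

Put $\D^0=\R^c$ and $\D^{i+1}=(\D^i)'$. The operation $\D\mapsto\D'$ preserves inclusions, so this \emph{derived series} decreases. Either it reaches $0$, or it stops at some $\D=\D'\ne0$.

\begin{lemma}\label{lem:solvable}
If the derived series reaches $0$, then $H$ is solvable.
\end{lemma}

\begin{proof}
\emph{Step 1: invariant distributions are integrable.} Let $\psi$ be a one-form that annihilates an invariant $\D$, and let $X,Y$ be vector fields in $\D$. The fields $(X(x),0)$ and $(0,Y(y))$ commute, and $H^*\psi$ annihilates both. Hence $\dd\psi(H_1X,H_2Y)=0$. By invariance, $\dd\psi$ vanishes on $\D$, and Frobenius' theorem applies.

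Let $r$ be least with $\D^r=0$. By choosing first integrals successively, we obtain coordinates $(x^1,\dots,x^r)$ in which $\D^i$ is the constant subspace $\{x^{\le i}=0\}$. By invariance, $H^{\le i}$ depends only on $x^{\le i}$ and $y^{\le i}$. We now adjust the groups $x^1,\dots,x^r$ in turn. Fix $i$, and write $\D=\D^{i-1}$, so that $\D'=\D^i$.

\emph{Step 2: modulo $\D'$, a jet is determined by its first three entries.} For $X,Y\in\D$ put
\[
\Gamma_z(X,Y)=D^2H\bigl((H_1^{-1}X,0),(0,H_2^{-1}Y)\bigr),
\]
with all derivatives taken at $(0,\jmath(z))$. Then $(z,X,Y,\Gamma_z(X,Y))$ is a $\D$-jet of height one, which we call \emph{standard}.

Let $(z,X,Y,Z)$ be any $\D$-jet. Join it with the standard jet whose first three entries are $0$, $-H_2^{-1}H_1X$ and $-H_2^{-1}H_1Y$, the derivatives now being taken at $(z,0)$. Do the same with $(z,X,Y,\Gamma_z(X,Y))$ in place of the given jet. Both results are pure, and their last entries differ by $H_1(Z-\Gamma_z(X,Y))$. By Lemma~\ref{lem:derived}, $Z\equiv\Gamma_z(X,Y)$ modulo $\D'$.

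Applying this to the join \eqref{eq:join} of two standard jets, we get for all $X,Y\in\D\oplus\D$
\begin{equation}\label{eq:affine}
D^2H(X,Y)+H_1\Gamma_x(X_1,Y_1)+H_2\Gamma_y(X_2,Y_2)\equiv\Gamma_{H(x,y)}(DH\,X,DH\,Y)\pmod{\D'}.
\end{equation}

\emph{Step 3: flatness.} By triangularity, the component $\Gamma^i_z(X,Y)$ depends only on $z^{\le i}$, $X^i$ and $Y^i$. For each value of $z^{<i}$, regard $-\Gamma^i$ as the Christoffel symbols of a connection on the space of the variable $z^i$. Fix $x^{<i}$ and $y^{<i}$. The $i$th component of \eqref{eq:affine} says that the submersion
\[
(x^i,y^i)\longmapsto H^i(x,y)
\]
preserves connections. Its source carries the product of the connections indexed by $x^{<i}$ and $y^{<i}$, and its target carries the connection indexed by $H^{<i}(x,y)$.

Such a map carries torsion to torsion and curvature to curvature \citep[Chapter VI, Section 1]{KN}. The torsion and the curvature operator of a product connection vanish on any pair of vectors $(X_1,0)$, $(0,Y_2)$. By regularity, the images of these two vectors are arbitrary and can be chosen independently. So the target connection has neither torsion nor curvature. Since $H$ is onto a neighborhood of $0$, this holds for every small value of $z^{<i}$.

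Replace $z^i$ by the normal coordinates of the connection, centered at $z^i=0$. They depend analytically on $z^{\le i}$, and in them the Christoffel symbols vanish. The map above then has zero second derivative, which is \eqref{eq:solv} for the group $i$. This change of coordinates preserves the subspaces $\D^j$ and does not affect the earlier groups.
\end{proof}

\begin{lemma}\label{lem:perfect}
Suppose that $\D$ is invariant and $\D'=\D\ne0$. There are $m,\nu,C$ with the following property. For all small $\tau>0$, all small $z$ and all $\zeta\in\D_z$, there is a multiplication of height $m$ with output $(z,\zeta)$ such that $u_w,v_w\in\D_{p_w}$ and
\[
|p|\le C(\tau+|z|),\qquad|u|\le C\tau^{-\nu}|\zeta|,\qquad|v|\le C .
\]
\end{lemma}

\begin{proof}
Let $n=\dim V$. Choose finitely many pure jets with $z\equiv0$, of one height and defined on one ball of parameters, whose values $Z(q)$ span $V$. Join $n$ of them, with repetitions allowed and with independent parameters $q_1,\dots,q_n$, along a balanced tree. Fill the unused places with zero jets, and multiply the vector $u$ of the $j$th jet by a scalar $\lambda_j$. The result is a pure jet with $z\equiv0$ and
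\[
Z=\sum_{j=1}^n\lambda_jM_jZ_j(q_j).
\]
Each $M_j$ is a product of copies of $H_1(0,0)$ and $H_2(0,0)$, determined by the position in the tree. It is therefore an automorphism of $V$. We can thus choose the jets and parameter values $\bar q_j$, one after another, so that the vectors $M_jZ_j(\bar q_j)$ form a basis of $V$.

The determinant of the vectors $M_jZ_j(\tau\bar q_j)$ is analytic in $\tau\in[0,1]$ and nonzero at $\tau=1$. For some $\nu$, its modulus is therefore at least $\tau^\nu$ for all small $\tau>0$. By Cramer's rule, any $Z\in V$ is attained with $|\lambda|=O(\tau^{-\nu}|Z|)$, at points $p=O(\tau)$. Finally, join with $(\jmath(z),0,0,0)$ and use $P(z)V=\D_z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(b)]
By Lemma~\ref{lem:solvable}, there is an invariant distribution with $\D'=\D\ne0$. Take $m,\nu,C$ from Lemma~\ref{lem:perfect}. Enlarge $C\ge1$ so that it also bounds $|\jmath(z)|/|z|$ and the norms of $H_1^{-1}$ and $H_2^{-1}$ near the origin. Put $\tau=\frac12d^{-a}(2C)^{-\ell}$.

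Label the root with the point $0$ and a fixed vector of $V$ that has a coordinate equal to $1$. Then proceed downward. At a multiplication stage use Lemma~\ref{lem:perfect}. At an addition stage with output $(z,\zeta)$ use the labels $(0,H_1^{-1}\zeta)$ and $(\jmath(z),H_2^{-1}\zeta)$. All vectors remain in $\D$.

Each stage multiplies $\tau+|z|$ by at most $2C$, so all labeled points satisfy $|z|\le d^{-a}/2$. The quantity $\max(1,|\zeta|)$ grows by a factor at most $C$ at an addition stage, and at most $C\tau^{-\nu}=d^{O(1)}$ at each of the $\kappa$ multiplication stages. The labeling therefore has size $d^{O(\kappa)}$.

Proposition~\ref{prop:label} now applies at accuracy $d^{-O(k^2(\kappa+b^\gamma))}$. Since $k^2\le b^{0.6}$, $\kappa\le\log b$ and $\gamma\le1/8$, accuracy $d^{-b}$ is enough once $b_0$ is large.
\end{proof}

\section{Discussion}

For the scalable operators considered here, the need for depth is an algebraic property of a single block. A hierarchy can be removed when its nonlinearities cancel between consecutive levels, or when they act in a triangular way on finitely many groups of channels. Otherwise the hierarchy can evaluate general arithmetic formulas on small signals, and no fixed depth replaces it. Corollary~\ref{cor}(a) proves a form of the conjecture of \citet{BL} in which ``most'' becomes ``all with invertible filters''.

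The results parallel the theory for finite groups, with the difference that the negative half is a theorem. What makes this possible is that an accurate approximation on a real cube must reproduce derivatives somewhere. The high accuracy is used in an essential way. Our lower bounds are superpolynomial in $d$ and $\log(1/\epsilon)$, but they are smaller than $1/\epsilon$. They do not exclude networks of bounded depth and cost polynomial in $d/\epsilon$, and they say nothing about threshold circuits.

Three questions remain. The first is to classify blocks with several channels when the partial Jacobians are singular, or on the full cube when the block is solvable but not a contraction. The second is to treat blocks that change from level to level. The third is whether the lower bounds can be made exponential in a power of $d$.

\end{document}
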